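# FULLY FIRST-ORDER METHODS FOR CONTEXTUAL STOCHASTIC MULTILEVEL OPTIMIZATION: SINGLE-LEVEL RATES AT EVERY DEPTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Contextual stochastic multilevel optimization extends contextual stochastic bilevel optimization (CSBO) to a leader and $K$ followers. Each follower observes a new context and anticipates those who act later. Existing first-order methods for CSBO use a penalty parameter and an inner sample size that grow polynomially in $1/\epsilon$, and these costs compound under nesting. We prove that both can be polylogarithmic, at every fixed depth, when each context adds an independent Gaussian linear term to its follower's cost. The followers' problems may be merely convex and constrained, and the costs need only bounded Lipschitz gradients. We show that the hyperobjective is then smooth, and we construct a fully first-order hypergradient estimator that has bias $\epsilon$ and reads a scenario tree of size $\operatorname{polylog}(1/\epsilon)$. Consequently, $\widetilde{\mathcal O}(\epsilon^{-3})$ samples and gradients suffice for an $\epsilon$-stationary point, whatever the fixed depth. For perturbed convex multistage stochastic programs, the classical scenario count of order $\epsilon^{-2K}$ drops to $\epsilon^{-2}\operatorname{polylog}(1/\epsilon)^K$.

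## 1 INTRODUCTION

In contextual stochastic multilevel optimization, a leader (player $0$) chooses $x\in X$, and followers $k=1,\dots,K$ then act in turn. Follower $k$ sees the earlier decisions $s=(x,y_1,\dots,y_{k-1})$ and a context $\xi_k=(\theta_k,\zeta_k)$, and chooses $y_k\in Y_k$. A final random variable $\eta$ is then drawn. Player $i$ has a cost $g_i(x,y_1,\dots,y_K;\eta)$, and follower $k$ also pays $\langle\zeta_k,y_k\rangle$. Starting from $G_i^K:=\mathbb E[g_i\mid\theta_K]$, backward induction gives the problem

$$
\begin{aligned}
&\min_{x\in X}\ F(x):=G_0^0(x),\\
&\text{where}\quad y_k^\star(s;\xi_k)\in\arg\min_{y\in Y_k}\ G_k^k(s,y;\theta_k)+\langle\zeta_k,y\rangle,\\
&\phantom{\text{where}}\quad G_i^{k-1}(s;\theta_{k-1}):=\mathbb E\big[G_i^k(s,y_k^\star;\theta_k)+a_{ik}\langle\zeta_k,y_k^\star\rangle\mid\theta_{k-1}\big]\quad(i<k).
\end{aligned}\tag{1}
$$

The known number $a_{ik}\in[-1,1]$ is player $i$'s share of follower $k$'s linear cost. The process $(\theta_1,\dots,\theta_K,\eta)$ is arbitrary and is accessed by conditional sampling. For $K=1$, (1) is a CSBO problem (Hu et al., 2023). When all players have the same cost, it is a multistage stochastic program.

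Even $K=1$ is expensive. With a strongly convex lower level that has a Lipschitz Hessian, Hu et al. (2023) obtain the complexity $\widetilde{\mathcal O}(\epsilon^{-4})$ from second derivatives, and Anonymous (2025) obtains $\widetilde{\mathcal O}(\epsilon^{-6})$ from gradients alone. The latter method uses a penalty parameter $\lambda$ of order $\epsilon^{-1}$ and up to order $\lambda^4$ samples from one context. Its authors ask whether the growth of $\lambda$ can be controlled, and suggest that this may take higher-order smoothness.

Depth adds two obstacles. Eliminating a follower by implicit differentiation loses one derivative, and under constraints it destroys differentiability at once. Also, a middle player sees its objective only through the estimator of the level below. Its samples are therefore expensive, biased and nonconvex.

We show that variability in the contexts removes these obstacles. Our contributions, for Gaussian $\zeta_k$ and convex follower problems, are as follows.

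- Eliminating a follower loses no derivative. Hence $F$ has a Lipschitz gradient at every depth (Theorem 3.1).
- Eliminating a follower also preserves a class of cheap, nearly unbiased and nearly Lipschitz gradient oracles. For fixed $K$, a tree of polylogarithmic size gives bias $\epsilon$ (Theorem 3.2). Individual samples need not be convex.
- The sample and gradient complexities are $\widetilde{\mathcal O}(\epsilon^{-3})$ for stationarity and $\widetilde{\mathcal O}(\epsilon^{-2})$ for convex $F$ (Theorem 3.3). Other smooth noise distributions give the same exponents up to $o(1)$ (Theorem 3.4).
- For convex multistage programs, the branching factor below the root is polynomial in $K$ and $\log(1/\epsilon)$ (Theorem 4.1).

These results concern the problem with the noise $\zeta_k$ included, so our assumptions and those of the two CSBO papers are not comparable. For fixed $K$, our bounds are polynomial in the followers' dimension and the inverse noise level, and do not depend on the leader's dimension. The degree of this polynomial and the power of the logarithm are $2^{\mathcal O(K)}$ in general and $\mathcal O(K)$ for multistage programs. Our parameters are chosen for the proofs, and we make no claim about practical speed.

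### 1.1 Related Work

The penalty estimator is due to Kwon et al. (2023), and Anonymous (2025) adapted it to CSBO. Chen et al. (2025), Pan & Yang (2026) and Wu et al. (2026) use high-order differences in bilevel problems with strongly convex, highly smooth data. Bouscary et al. (2025) reduce CSBO to ordinary bilevel optimization under analyticity assumptions. For merely convex lower levels, Chen et al. (2024) prove worst-case hardness. Beyond two levels, Sato et al. (2021) give asymptotic guarantees for unrolling. Wang & Ma (2026) give first-order methods for compositions of given response maps.

The closest work on perturbation is Khanduri et al. (2025). They add a random linear term to a strongly convex, linearly constrained lower level, prove differentiability, and find $(\epsilon,\delta)$-Goldstein stationary points in $\widetilde{\mathcal O}(\epsilon^{-4}\delta^{-1})$ iterations. Berthet et al. (2020) smooth linear programs with respect to their cost vector. Gupta & Huang (2024) use a smooth data density to control the error of value-function differences.

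For general convex multistage programs, sample average approximation (Shapiro, 2006) and dynamic stochastic approximation (Lan & Zhou, 2021) have scenario bounds of order $\epsilon^{-2K}$. Multilevel Monte Carlo gives depth-independent exponents for nested expectations of explicitly given integrands (Syed & Wang, 2023; Şen et al., 2026). It uses occasional very large conditional samples.

Several of our tools are known. The normal map is due to Robinson (1992). Computing the law of a perturbed minimizer by a change of variables is standard in objective perturbation (Chaudhuri et al., 2011). Extrapolation in the sample size is the jackknife (Jiao & Han, 2020); see also Bach (2021) for regularization and He & Kasiviswanathan (2023) for conditional stochastic optimization. Our outer loop is SPIDER (Fang et al., 2018; Wang et al., 2019).

### 1.2 Preliminaries and Notation

Let $\Pi_Y$ be the projection onto $Y$, let $D$ denote a Jacobian, and put $\|B\|_{\rm Lip}:=\max\{\sup\|B\|,\operatorname{Lip}(B)\}$. We include the past in $\theta_k$ and in $\eta$, and take $\theta_0$ constant. All data are jointly measurable, and the costs are integrable under each conditional law. The notation $\widetilde{\mathcal O}$ hides constants and powers of $\log(1/\epsilon)$, which may depend on $K$.

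To cover constraints that couple the levels, we allow a follower to solve a saddle problem. In that case $y=(u,v)$, the set $Y_k$ is a product, and "$\arg\min$" in (1) means a saddle point, minimizing in $u$ and maximizing in $v$. Put $J(u,v):=(u,-v)$. For plain minimization, $v$ is absent and $J$ is the identity.

## 2 ALGORITHMS

**Assumption 2.1.** *Problem (1) satisfies the following conditions.*

*(i) The sets $X\subseteq\mathbb R^{d_x}$ and $Y_k\subset\mathbb R^d$ are closed and convex with nonempty interior. On each $Y_k$ we have $\|y\|\le R$, where $R\ge1$.*

*(ii) For all $i$ and $\eta$, $\|\nabla g_i(\cdot;\eta)\|_{\rm Lip}\le\ell$ on $X\times Y_1\times\dots\times Y_K$, where $\ell\ge1$.*

*(iii) The vectors $\zeta_k\sim N(0,\sigma^2I)$, with $\sigma>0$, are independent of each other and of $(\theta_1,\dots,\theta_K,\eta)$.*

*(iv) For $k\ge1$, the function $G_k^k(s,\cdot\,;\theta_k)$ is convex, or convex–concave in the saddle case.*

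**Remark 2.2.** For $K=1$, condition (iv) asks only for convexity in conditional expectation. It holds automatically for convex multistage programs (Section 4). It also holds whenever each follower has a sufficiently large quadratic cost $\frac{\mu_k}2\|y_k\|^2$. Indeed, this term does not affect later followers, and the rest of $G_k^k$ is smooth by Theorem 3.1 applied to those followers.

### 2.1 The Basic Estimator

We define estimators $\widehat\nabla G_i^k$ recursively. A *seed below $\theta_K$* is a conditional sample $\eta$, and we set $\widehat\nabla G_i^K:=\nabla g_i(\cdot;\eta)$. A *seed below $\theta_{k-1}$* consists of one context $(\theta_k,\zeta_k)$ and independent seeds $\omega_0,\dots,\omega_{n_1}$ below $\theta_k$. Thus a seed is a scenario tree.

Fix an integer

$$\Gamma\ge\Gamma_0:=\max\{100,K,\ell,R,d,1/\sigma\}.$$

Each level has two integer parameters with $\Gamma\le L\le\Lambda$. For $j=1,\dots,M:=3\Gamma$, define

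$$
\lambda_j=\lfloor L^9/j^2\rfloor,\qquad n_j=\Lambda^9\lambda_j^2,\qquad \pi_j=\prod_{l\ne j}\frac{\lambda_j}{\lambda_j-\lambda_l}.\tag{2}
$$

When eliminating follower $k$ on behalf of player $i$, write

$$f=G_i^k,\qquad g=G_k^k,\qquad a=a_{ik},\qquad \phi=f-ag,\qquad \widehat\nabla\phi=\widehat\nabla f-a\widehat\nabla g.$$

**Algorithm 1** (computes $\widehat\nabla G_i^{k-1}$)

**Input:** decisions $s$ and a seed $(\theta_k,\zeta_k,\omega_0,\dots,\omega_{n_1})$.

For $j=1,\dots,M$:

1. Set $t=1/\lambda_j$ and $\gamma=t/(4\Lambda^2)$. Start $y$ and $z$ at a fixed point of $Y_k$.
2. Let $\overline\nabla$ be the average of $\widehat\nabla$ over $\omega_1,\dots,\omega_{n_j}$. Repeat $8\Lambda^3\lambda_j^2$ times:
$$
\begin{aligned}
y&\leftarrow\Pi_{Y_k}\big(y-\gamma[J\overline\nabla_yg(s,y)+J\zeta_k+3Lty]\big),\\
z&\leftarrow\Pi_{Y_k}\big(z-\gamma[J\overline\nabla_yg(s,z)+J\zeta_k+3Ltz+tJ\overline\nabla_y\phi(s,z)]\big).
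\end{aligned}
$$
3. Set $U_j=\widehat\nabla_sf(s,z;\omega_0)+\lambda_j\big[\widehat\nabla_sg(s,z;\omega_0)-\widehat\nabla_sg(s,y;\omega_0)\big]$.

**Output:** $\widehat U=\sum_j\pi_jU_j$.

Each $U_j$ is a regularized penalty estimator. It is biased by the penalty, the regularization and the finite sample. We will see that all three biases are essentially polynomials in $1/\lambda_j$, which the weights $\pi_j$ cancel together.

### 2.2 Derivation of Algorithm 2

The recursion preserves the following property.

**Definition 2.3.** Fix $\theta_k$. A random field $\widehat\nabla G$ on $X\times Y_1\times\dots\times Y_k$ is a *$(\Lambda,\rho)$-oracle* for $G$ if $\|\widehat\nabla G\|\le\Lambda$ and there is a field $\nabla^\circ G$, determined by the same seed, such that

$$
\mathbb E\nabla^\circ G=\nabla G,\qquad \|\nabla^\circ G\|_{\rm Lip}\le\Lambda,\qquad
\sup_{x}\ \mathbb E\sup_{y_1,\dots,y_k}\|\widehat\nabla G-\nabla^\circ G\|\le\rho .
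$$

The *ideal field* $\nabla^\circ G$ is used only in the analysis. Since it is Lipschitz, such an oracle supports variance reduction.

**Algorithm 2**

**Input:** $x_0\in X$, a $(\Lambda,\rho)$-oracle $\widehat\nabla F$, $q=\lceil\Lambda/\epsilon\rceil$ and $\alpha=1/(4\Lambda)$.

For $\tau=0,\dots,N-1$:

1. If $q$ divides $\tau$, let $V_\tau$ be the average of $\widehat\nabla F(x_\tau;\omega)$ over $q^2$ fresh seeds.
2. Otherwise, let $V_\tau-V_{\tau-1}$ be the average of $\widehat\nabla F(x_\tau;\omega)-\widehat\nabla F(x_{\tau-1};\omega)$ over $q$ fresh seeds.
3. Set $x_{\tau+1}=\Pi_X(x_\tau-\alpha V_\tau)$.

**Output:** $\hat x$, chosen uniformly from $x_0,\dots,x_{N-1}$.

## 3 COMPLEXITY ANALYSIS

All proofs are in Appendix A. We first show that the problem is well posed and smooth.

**Theorem 3.1.** *Under Assumption 2.1, each response $y_k^\star(s;\xi_k)$ is almost surely unique and each $G_i^k$ is differentiable. Moreover $\|\nabla G_i^k\|_{\rm Lip}\le\ell_k$, where $\ell_K=\ell$ and $\ell_{k-1}=C(\ell_kRd)^3(1+\sigma^{-2})$ for an absolute constant $C$.*

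Our main result reduces (1) to single-level stochastic optimization.

**Theorem 3.2.** *There is an absolute integer $c\ge3$ with the following property. Under Assumption 2.1, put $\Lambda_k=\Gamma^{c^{K-k}}$ and eliminate follower $k$ by Algorithm 1 with $L=\Lambda=\Lambda_k$. Then $\widehat\nabla F$ is a $(\Lambda_0,\Lambda_0^2\,2^{-\Gamma})$-oracle. One evaluation uses at most $\Lambda_0^2$ samples, sample gradients and projections.*

The error is thus exponentially small in $\Gamma$, while the cost is polynomial in $\Gamma$.

**Theorem 3.3.** *Fix $K$, suppose that Assumption 2.1 holds, and suppose that $F$ is bounded below.*

*(a) Algorithm 2 attains $\mathbb E\|\hat x-\Pi_X(\hat x-\nabla F(\hat x))\|^2\le\epsilon^2$ with sample and gradient complexities $\widetilde{\mathcal O}(\epsilon^{-3})$. For $X=\mathbb R^{d_x}$, this criterion is $\mathbb E\|\nabla F(\hat x)\|^2\le\epsilon^2$.*

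*(b) If $F$ is convex and $X$ is bounded, averaged projected SGD with $\widehat\nabla F$ attains $\mathbb EF(\hat x)-\min F\le\epsilon$ with complexities $\widetilde{\mathcal O}(\epsilon^{-2})$.*

*In both cases at most $\operatorname{polylog}(1/\epsilon)$ samples are drawn below any context.*

These are the usual exponents for $K=0$. The exponent $2$ is already necessary for estimating a mean. The exponent $3$ is optimal for single-level problems under mean-squared smoothness (Arjevani et al., 2023).

The noise need not be Gaussian. The next result covers logistic, Gumbel and smooth compactly supported distributions.

**Theorem 3.4.** *In Assumption 2.1(iii), replace the Gaussian law by a law with finite mean and a smooth density whose derivatives of all orders are integrable. Then Theorem 3.1 holds with constants depending on the density. Theorem 3.3 holds with $\epsilon^{-o(1)}$ in place of each polylogarithmic factor.*

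**Remark 3.5.** The following examples, all with $a_{ik}=0$, explain the assumptions. Here $p$ is the density of $\zeta_1$.

*Without noise, quadratic costs do not restore continuity.* Take $Y_1=[-1,1]$, $Y_2=[0,1]$, $g_2=\frac12(y_2-y_1)^2$, $g_1=\frac\mu2y_1^2-xy_1-y_2$ and $g_0=y_1$. For every $\mu\ge1$, $F$ jumps by $1/\mu$ at $x=-1/2$.

*Without noise, small trees do not suffice.* Take $K=1$ and $g_1=\frac12(y-\eta)^2$, where $\eta=\pm1$ has an unobserved conditional mean $m$. Take $g_0=\psi(x+y)$ with $\psi'(u)=\min\{|u|,1\}$, so that $F'(0)=\mathbb E|m|$. With $n$ samples per context, the observations depend only on the first $n$ moments of $m$. The best uniform approximation of $|m|$ on $[-1,1]$ by polynomials of degree $n$ has error $\Theta(1/n)$ (Bernstein, 1914). By duality, two laws share these moments while their values of $F'(0)$ differ by $\Omega(1/n)$. Bias $\epsilon$ therefore requires $n=\Omega(1/\epsilon)$.

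*Convexity is needed for smoothness.* Take $Y_1=[-1,1]$, $g_1=xy^2$ and $g_0=y^2$. Then $F=1$ for $x\le0$, but $F'(0^+)=-\frac83p(0)$.

*Implicit differentiation can be wrong.* Take $Y_1=[-1,1]$, $g_1=-xy$ and $g_0=y$. Then $D_xy^\star=0$ almost surely, although $F'(x)=2p(x)$.

## 4 MULTISTAGE STOCHASTIC PROGRAMMING

Consider $F(x)=\psi_0(x)+Q_0(x)$, where $u_0=x$, $Q_K=0$ and

$$
Q_{k-1}(u_{k-1};\theta_{k-1})=\mathbb E\Big[\min_{u_k}\ \psi_k+\langle\zeta_k',u_k\rangle+\bar v\,\|(H_k+\zeta_k'')_+\|_1+Q_k(u_k;\theta_k)\ \Big|\ \theta_{k-1}\Big].\tag{3}
$$

Each $u_k$ ranges over a compact convex set. The function $\psi_0$ is convex. The cost $\psi_k$ and the components of $H_k$ depend on $\theta_k$ and are jointly convex in $(u_{k-1},u_k)$. Violations of $H_k+\zeta_k''\le0$ are charged at the price $\bar v$, which is an exact penalty whenever these constraints have multipliers below $\bar v$. Linear programs and arbitrary dependence among the $\theta_k$ are allowed.

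Put $y_k=(u_k,v_k)$, with the entries of $v_k$ in $[0,\bar v]$, and $\mathcal L_k=\psi_k+\langle v_k,H_k\rangle$. Then (3) is the case of (1) in which $\zeta_k=(\zeta_k',\zeta_k'')$, $a_{ik}=1$ and $g_i=\psi_0+\sum_k\mathcal L_k$. Partial minimization and expectation preserve convexity, so Assumption 2.1(iv) holds.

**Theorem 4.1.** *Let (3) satisfy Assumption 2.1(i) and (iii), with $\|x\|\le R$ on $X$ and $\|\nabla\psi_0\|_{\rm Lip}+\sum_k\|\nabla\mathcal L_k\|_{\rm Lip}\le\ell$. A point with $\mathbb EF(\hat x)-\min F\le\epsilon$ can be computed from*

$$\big(\Gamma_0+\log(1/\epsilon)\big)^{\mathcal O(K)}\,\epsilon^{-2}$$

*samples, gradients and projections. Every node of the scenario tree other than the root has at most $(\Gamma_0+\log(1/\epsilon))^{\mathcal O(1)}$ children. The implied constants are absolute.*

## A PROOFS OF MAIN RESULTS

### A.1 Methodology and Roadmap

A response may be a discontinuous function of the follower's gradient field, but its *law* is analytic in that field (A.2). This gives smoothness (A.3).

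The sampled field in Algorithm 1 need not be monotone. We compare it with a repaired field that is always strongly monotone and, with overwhelming probability, exponentially close to it (A.4). Analyticity then makes the mean of each penalty estimator nearly a polynomial in $1/\lambda$ (A.5). The repaired solutions also supply the ideal field for the next level, which closes the induction (A.6).

### A.2 Useful Lemmas

**Lemma A.1.** *In (2), $L^6\le\lambda_j\le L^9$ and $|\pi_j|\le4$. Every polynomial $Q$ of degree less than $M$ satisfies $\sum_j\pi_jQ(1/\lambda_j)=Q(0)$.*

*Proof.* The range of $\lambda_j$ follows from $M\le3L$ and $L\ge100$. Without rounding, $|\pi_j|$ would equal

$$\prod_{l\ne j}\frac{l^2}{|l^2-j^2|}=\frac{2(M!)^2}{(M-j)!(M+j)!}\le2.$$

The numbers $L^9/j^2$ are at least $2L^9/M^3\ge2M$ apart. Rounding down keeps them distinct and increases $|\pi_j|$ by a factor of at most $(1-\frac1{2M})^{-M}\le2$. The last claim is Lagrange interpolation at $0$. □

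Fix $Y=Y_k$ and write $\Pi=\Pi_Y$. Let $p$ be the density of $\zeta\sim N(0,\sigma^2I)$. For a monotone Lipschitz map $T:Y\to\mathbb R^d$, consider the problem of finding $y\in Y$ with

$$\langle T(y)-\zeta,y'-y\rangle\ge0\qquad\forall y'\in Y.\tag{4}$$

A solution exists because $Y$ is compact and convex. A follower solves (4) with $T=J\nabla_yg$ and with $-J\zeta_k$ in place of $\zeta$; the two vectors have the same law. If $T$ is $\mu$-strongly monotone, adding two inequalities of the form (4) shows that a perturbation of $T-\zeta$ of supremum norm $b$ moves the solution by at most $b/\mu$.

Define the normal map $\mathcal N_T(w)=T(\Pi w)+w-\Pi w$. Put $A=D\mathcal N_T(w)$ and $P=D\Pi(w)$, which exist for almost every $w$. Wherever the derivatives exist, for every vector $v$ and every Lipschitz map $B$ on $Y$,

$$
\langle v,Pv\rangle\ge\|Pv\|^2,\qquad \langle Av,Pv\rangle\ge0,\qquad \|D(B\circ\Pi)v\|\le\operatorname{Lip}(B)\|Pv\|.\tag{5}
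$$

These follow by taking difference quotients. The first uses firm nonexpansiveness of $\Pi$, and the second also uses monotonicity of $T$.

**Lemma A.2.** *For almost every $\zeta$, (4) has a unique solution $y_T$, and $\mathcal N_T(w)=\zeta$ has a unique solution $w_T$. They satisfy $y_T=\Pi w_T$. For every bounded or nonnegative Borel function $\psi$,*

$$\mathbb E\psi(w_T)=\int\psi(w)\,p(\mathcal N_T(w))\det D\mathcal N_T(w)\,dw.\tag{6}$$

*Proof.* Solutions $y,y'$ for $\zeta,\zeta'$ satisfy $\langle\zeta-\zeta',y-y'\rangle\ge0$. As $\zeta$ moves along a line parallel to the $l$-th axis, the sets of $l$-th coordinates of solutions are therefore ordered. All but countably many of them are singletons, and Fubini's theorem gives uniqueness almost everywhere. The maps $y\mapsto y+\zeta-T(y)$ and $w\mapsto\Pi w$ are inverse bijections between the two solution sets.

The area formula for Lipschitz maps now gives (6) with $|\det A|$ in place of $\det A$. To find the sign, suppose $(A+\tau I)v=0$ with $\tau>0$. Pairing with $Pv$ and using (5) gives $Pv=0$. The last inequality in (5), with $B=T-\mathrm{id}$, then gives $Av=v$, so $v=0$. Thus $\det(A+\tau I)$ never vanishes for $\tau>0$. It is positive for large $\tau$, so $\det A\ge0$. □

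Put $r=\sigma/(Rd)$ and $C_0=1000$.

**Lemma A.3.** *Let $T$ be monotone and Lipschitz, and let $h:Y\to\mathbb R$ be bounded and Borel. There are bounded symmetric $m$-linear forms $\mu_m=\mu_m[T,h]$ on the Lipschitz maps $B:Y\to\mathbb R^d$, linear in $h$, such that*

$$|\mu_m(B^m)|\le C_0\|h\|_\infty\big(\|B\|_{\rm Lip}/r\big)^m,$$

*where $B^m=(B,\dots,B)$. If $\|B\|_{\rm Lip}<r$ and $T+B$ is monotone, then $\mathbb Eh(y_{T+B})=\sum_{m\ge0}\mu_m(B^m)$.*

*Proof.* Extend $p$ to an entire function on $\mathbb C^d$. We first find a function $W$ with $\int W\le C_0$ such that

$$|p(\mathcal N_T(w)+b)\det(A+Z)|\le W(w)\tag{7}$$

for all complex $b$ and $Z$ with $\|b\|\le r$ and $\|Zv\|\le2r\|Pv\|$ on $\mathbb C^d$.

Let $\varrho=r\sqrt d$. By (5), applied to real and imaginary parts,

$$\|(A+\varrho P)v\|^2\ge\|Av\|^2+\varrho^2\|Pv\|^2.$$

The Cauchy–Schwarz inequality gives $\|(A+Z)v\|\le(1+4/d)^{1/2}\|(A+\varrho P)v\|$. The matrix $A+\varrho P$ is the Jacobian of $\mathcal N':=\mathcal N_{T+\varrho\,\mathrm{id}}$, so its determinant is nonnegative. Hence

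$$|\det(A+Z)|\le\mathrm e^2\det D\mathcal N'(w).$$

Next, $\mathcal N_T(w)+b=\mathcal N'(w)+(b-\varrho\Pi w)$. The last vector has real part of norm at most $2\sigma/\sqrt d$ and imaginary part of norm at most $\sigma$. With $\kappa=\|\mathcal N'(w)\|/(\sigma\sqrt d)$, this gives

$$|p(\mathcal N_T(w)+b)|\le p(\mathcal N'(w))\,\mathrm e^{2\kappa+1/2}.$$

Let $W$ be the product of the two bounds. By (6) and $2\kappa\le4+\kappa^2/4$,

$$\int W\le\mathrm e^{13/2}\,\mathbb E\,\mathrm e^{\|\zeta\|^2/(4d\sigma^2)}=\mathrm e^{13/2}\big(1-\tfrac1{2d}\big)^{-d/2}\le C_0 .$$

Now consider the entire function $\tau\mapsto p(\mathcal N_T+\tau B\circ\Pi)\det(A+\tau D(B\circ\Pi))$. Its $m$-th Taylor coefficient is a homogeneous polynomial of degree $m$ in $B\circ\Pi$ and $D(B\circ\Pi)$. By (5), (7) and Cauchy's estimate, its modulus is at most $W(\|B\|_{\rm Lip}/r)^m$. Integrate this coefficient against $h\circ\Pi$ and polarize to define $\mu_m$. Summing at $\tau=1$ and applying (6) to $T+B$ proves the expansion. □

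The next lemma only requires two operators to be close in the supremum norm. This is why no derivative is lost.

**Lemma A.4.** *Let $T_0,T_1$ be monotone and Lipschitz. Let $B_0,B_1$ be strongly monotone with $\|B_0\|_{\rm Lip},\|B_1\|_{\rm Lip}\le\beta$, and let $h$ be Lipschitz. Put $\Delta=\|T_1-T_0\|_\infty+\frac r\beta\|B_1-B_0\|_\infty$. Then*

$$\big|\mu_m[T_1,h](B_1^m)-\mu_m[T_0,h](B_0^m)\big|\le\frac{2C_0\operatorname{Lip}(h)\Delta}{r}\Big(\frac\beta r\Big)^m .$$

*Proof.* Define $T_\tau,B_\tau$ for $\tau\in[0,1]$ by linear interpolation. For real $0<t<r/\beta$, put $S_\tau=T_\tau+tB_\tau$ and $\dot S=S_1-S_0$. By strong monotonicity, $y_\tau(\zeta):=y_{S_\tau}(\zeta)$ is Lipschitz in $(\tau,\zeta)$, and $\mathcal N_{S_\tau}$ is bi-Lipschitz. From (4),

$$y_{\tau'}(\zeta)=y_\tau\big(\zeta-(\tau'-\tau)\dot S(y_{\tau'}(\zeta))\big).$$

Put $\bar h=h\circ y_\tau$. Rademacher's theorem and dominated convergence give

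$$\tfrac{d}{d\tau}\mathbb Eh(y_\tau)=-\mathbb E\big[\nabla\bar h(\zeta)^\top\dot S(y_\tau)\big].$$

Change variables by (6), and write $A_\tau=D\mathcal N_{S_\tau}$. The chain rule gives $\nabla\bar h^\top A_\tau=D(h\circ\Pi)$ almost everywhere. Since $\det(I+bv^\top)=1+v^\top b$, we obtain

$$
\mathbb Eh(y_1)-\mathbb Eh(y_0)=-\int_0^1\!\!\int p(\mathcal N_{S_\tau})\Big[\det\big(A_\tau+\dot S(\Pi w)D(h\circ\Pi)\big)-\det A_\tau\Big]dw\,d\tau .
$$

The integrand is entire in $t$. The bracket is linear in the vector $\dot S(\Pi w)$, because the perturbation has rank one. For complex $|t|\le r/\beta$, this vector has norm at most $\Delta$. Rescale it to norm $r/\operatorname{Lip}(h)$ and apply (7), with base operator $T_\tau$, to both determinants. The integrand is then bounded by $2W_\tau(w)\operatorname{Lip}(h)\Delta/r$.

So the right side is holomorphic on $|t|<r/\beta$ and bounded there by $2C_0\operatorname{Lip}(h)\Delta/r$. By Lemma A.3, its Taylor coefficients are the differences in the statement. Cauchy's estimate completes the proof. □

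### A.3 The Smoothness of $F$

Fix $\theta_k$, and define $\Phi(s)=\mathbb E_\zeta[f(s,y^\star)+a\langle\zeta,y^\star\rangle]$. For a number $L$ with $\|\nabla\phi\|_{\rm Lip}\le2L$, put

$$T_s=J\nabla_yg(s,\cdot),\qquad B^-(y)=3Ly,\qquad B^+=B^-+J\nabla_y\phi(s,\cdot).\tag{8}$$

The map $T_s$ is monotone. Both $B^\pm$ are $L$-strongly monotone, and $\|B^\pm\|_{\rm Lip}\le5LR$.

**Lemma A.5.** *Suppose $\|\nabla f\|_{\rm Lip},\|\nabla g\|_{\rm Lip}\le L$, where $L\ge1$. Then $\Phi$ is differentiable, and for every unit direction $e$ in $s$,*

$$\partial_e\Phi(s)=\mu_0[T_s,\partial_ef]+\mu_1[T_s,\partial_eg](J\nabla_y\phi).\tag{9}$$

*Moreover, $\|\nabla\Phi\|_{\rm Lip}\le C(LRd)^3(1+\sigma^{-2})$.*

*Proof.* If two functions $\mathcal H,\mathcal H'$ have saddle points $(u,v)$ and $(u',v')$, their saddle values satisfy

$$(\mathcal H'-\mathcal H)(u',v)\le\operatorname{val}\mathcal H'-\operatorname{val}\mathcal H\le(\mathcal H'-\mathcal H)(u,v').\tag{10}$$

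For $t>0$, put $\mathcal H^-=g+\langle\zeta,y\rangle+\frac32Lt\langle y,Jy\rangle$ and $\mathcal H^+=\mathcal H^-+t\phi$. Their saddle points $y_t$ and $z_t$ solve (4) for $T_s+tB^-$ and $T_s+tB^+$, respectively. They are therefore Lipschitz in $s$. Define

$$\Phi_t=\mathbb E\big[(\operatorname{val}\mathcal H^+-\operatorname{val}\mathcal H^-)/t+a\operatorname{val}\mathcal H^-\big].$$

By compactness, $y_t,z_t\to y^\star$ as $t\to0$ whenever $y^\star$ is unique. Hence (10) and dominated convergence give $\Phi_t\to\Phi$ pointwise. Applying (10) at two nearby values of $s$ gives

$$\partial_e\Phi_t=\mathbb E\big[\partial_e\phi(s,z_t)+a\,\partial_eg(s,y_t)+(\partial_eg(s,z_t)-\partial_eg(s,y_t))/t\big].$$

By Lemma A.3, this converges to the right side of (9), uniformly in $s$ and $e$. This proves differentiability and (9).

Write $J\nabla_y\phi=B^+-B^-$ and $\beta=5LR$. Lemma A.3 bounds (9) by $\mathcal O(L(1+\beta/r))$. When $s$ is replaced by $s'$, the maps $T_s$, $B^+$, $\partial_ef$ and $\partial_eg$ each change by at most $2L\|s-s'\|$ in supremum norm. Use Lemma A.3 for the change in the test functions and Lemma A.4 for the change in the operators. The total change in (9) is

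$$\mathcal O\big(L(1+L/r)(1+\beta/r)\big)\|s-s'\|.$$

Substituting $r$ and $\beta$ gives the stated bound. □

*Proof of Theorem 3.1.* Induct downward from $k=K$. Lemma A.2 gives uniqueness. Lemma A.5 gives the bound for each $\theta_k$, and $G_i^{k-1}=\mathbb E[\Phi\mid\theta_{k-1}]$ inherits it. □

### A.4 The Convergence of the Inner Loop

In A.4 and A.5, fix $\theta_k$ and put $\delta=2^{-\Gamma}$. Assume that

$$\widehat\nabla f\text{ and }\widehat\nabla g\text{ are }(\Lambda,\rho)\text{-oracles},\qquad\|\nabla\phi\|_{\rm Lip}\le2L.\tag{11}$$

Averaging the ideal fields shows that $\|\nabla f\|_{\rm Lip},\|\nabla g\|_{\rm Lip}\le\Lambda$. We write $b\lesssim b'$ if $b\le\Lambda^Cb'$ for an absolute constant $C$.

Fix $j$, and write $t=1/\lambda_j$ and $n=n_j$. We treat both inner sequences together: $B$ denotes $B^-$ for $y$ and $B^+$ for $z$. The ideal sampling errors are

$$E_l=J(\nabla_y^\circ g-\nabla_yg)(\cdot\,;\omega_l)+tJ(\nabla_y^\circ\phi-\nabla_y\phi)(\cdot\,;\omega_l),$$

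where the second term is omitted for $y$. They are independent and centered, and $\|E_l\|_{\rm Lip}\le6\Lambda$. Let $E$ be their average over $l=1,\dots,n$.

We use two modifications of $E$. The first is a mollification:

$$\widetilde E_l(s,y)=\mathbb E_{b\sim N(0,I)}E_l(s,\Pi(y+\delta b)),\qquad\widetilde E=\frac1n\sum_l\widetilde E_l .$$

It satisfies $\|\widetilde E-E\|\lesssim\delta$. The second is the classical Lipschitz envelope, taken in each coordinate $\iota$:

$$(E^\flat)_\iota(s,y)=\min_{y'\in Y}\Big\{(E)_\iota(s,y')+\frac t{\sqrt d}\|y-y'\|\Big\}.$$

For every realization, $E^\flat$ is $t$-Lipschitz in $y$ and $6\Lambda\sqrt d$-Lipschitz in $s$. The repaired operator

$$T^\flat=T_s+tB+E^\flat$$

is thus $t$-strongly monotone and $2\Lambda$-Lipschitz in $y$. Let $y^\flat(s)$ solve (4) for $T^\flat$ and $-J\zeta_k$. Strong monotonicity gives

$$\operatorname{Lip}(y^\flat)\lesssim1\quad\text{for every seed}.\tag{12}$$

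**Lemma A.6.** *For each fixed $x$, there is an event $\mathcal E$, independent of $\zeta_k$ and $\omega_0$, with probability at least $1-\exp(-\Lambda^3)$. On $\mathcal E$, for all $y_1,\dots,y_k$,*

$$\|\widetilde E(s,\cdot)\|_{\rm Lip}\le t,\qquad\|E^\flat-\widetilde E\|+\|E^\flat-E\|\lesssim\delta .$$

*Proof.* The entries of $\widetilde E_l$ and $D_y\widetilde E_l$ are centered and bounded by $6\Lambda$. They are $6\Lambda/\delta$-Lipschitz in $(s,y)$, because

$$D_y\widetilde E_l=\delta^{-1}\mathbb E_b\big[E_l(s,\Pi(y+\delta b))\,b^\top\big].$$

Take a net of $Y_1\times\dots\times Y_k$ with mesh $\delta t/(12d\Lambda)\ge2^{-\Lambda}\Lambda^{-12}$. By the volume bound, it can be chosen with at most $(2^\Lambda\Lambda^{14})^{\Lambda^2}\le\exp(2\Lambda^3)$ points. By Hoeffding's inequality, a given averaged entry at a given point exceeds $t/(2d)$ in modulus with probability at most

$$2\exp\Big(-\frac{nt^2}{288d^2\Lambda^2}\Big)\le2\exp(-34\Lambda^3).$$

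A union bound gives an event $\mathcal E$ of the stated probability on which all entries are at most $t/d$ in modulus everywhere.

On $\mathcal E$, each coordinate of $\widetilde E$ is $t/\sqrt d$-Lipschitz in $y$, so the envelope operation leaves it unchanged. That operation is nonexpansive in the supremum norm. The remaining claims follow from $\|\widetilde E-E\|\lesssim\delta$. □

**Lemma A.7.** *For each $x$, the last inner iterate $\hat y(s)$ satisfies*

$$\mathbb E\sup_{y_1,\dots,y_{k-1}}\|\hat y-y^\flat\|\lesssim\rho+\delta .$$

*Proof.* Let $b$ be the supremum, over $y_1,\dots,y_k$, of the distance between the operator used in Algorithm 1 and $T^\flat+J\zeta_k$. We always have $\|E^\flat-E\|\lesssim1$. Hence (11) and Lemma A.6 give $\mathbb Eb\lesssim\rho+\delta$.

The exact projected step for $T^\flat+J\zeta_k$ fixes $y^\flat$ and contracts by the factor

$$(1-2\gamma t+4\gamma^2\Lambda^2)^{1/2}\le1-\frac{t^2}{8\Lambda^2}.$$

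Each computed step adds an error of at most $\gamma b$. After $8\Lambda^3/t^2$ steps, the distance to $y^\flat$ is at most $2R\,\mathrm e^{-\Lambda}+2b/t$. □

### A.5 Estimating the Bias

Define $U_j^\flat$ like $U_j$, but with the ideal fields and the repaired solutions. Put $U^\flat=\sum_j\pi_jU_j^\flat$.

**Lemma A.8.** *For every $s$, $\|\mathbb EU^\flat(s)-\nabla\Phi(s)\|\lesssim\delta$.*

*Proof.* Fix $s$ and a deterministic function $h$ with $\|h\|_{\rm Lip}\le\Lambda$. Write $\mu_m=\mu_m[T_s,h]$ and

$$Z_l=tB+\widetilde E_l(s,\cdot),\qquad Z=\frac1n\sum_lZ_l.$$

*Step 1: truncation.* On $\mathcal E$, the operator $T_s+Z$ is $t$-strongly monotone, and

$$\|Z\|_{\rm Lip}\le(5L^2+1)L^{-6}\le r/2,$$

since $r\ge L^{-3}$. By Lemma A.6, its solution is at distance $\lesssim\delta$ from $y^\flat$. Lemma A.3 therefore gives

$$\Big|\mathbb E_{\zeta}h(y^\flat)-\sum_{m<\Gamma}\mu_m(Z^m)\Big|\lesssim\delta\quad\text{on }\mathcal E.$$

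Off $\mathcal E$, we still have $\|Z\|_{\rm Lip}/r\le\Lambda^5$. The left side is then at most $2C_0\Lambda^{2+5\Gamma}$, and this number times $\exp(-\Lambda^3)$ is less than $\delta$. Thus

$$\Big|\mathbb Eh(y^\flat)-\sum_{m<\Gamma}\mathbb E\mu_m(Z^m)\Big|\lesssim\delta.\tag{13}$$

*Step 2: the sum is a polynomial in $t$.* For $m\ge1$, expand $\mu_m(Z^m)$ and group the index tuples by their pattern of equal indices. A pattern with $\nu$ distinct indices has weight

$$n^{-m}\,n(n-1)\cdots(n-\nu+1).$$

This is a polynomial of degree less than $m$ in $1/n=t^2/\Lambda^9$. Its constant term is $1$ if $\nu=m$ and $0$ otherwise.

Each $Z_l$ is affine in $t$, so the expectation belonging to a pattern is a polynomial in $t$ of degree at most $m$. For $\nu=m$, independence shows that it equals $t^m\mu_m(B^m)$. Here expectation commutes with the bounded form $\mu_m$, since the $\widetilde E_l(s,\cdot)$ are bounded random elements of the separable space $C^1(Y;\mathbb R^d)$.

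The sum in (13) is therefore a polynomial $Q_h^\pm(t)$ of degree less than $M$. Its coefficients do not depend on $j$, and

$$Q_h^\pm(t)\equiv\mu_0+t\,\mu_1(B^\pm)\pmod{t^2}.$$

*Step 3: extrapolation.* The seed $\omega_0$ is independent of both repaired solutions, and the ideal fields are unbiased. For a unit vector $e$, (13) shows that $|\langle e,\mathbb EU_j^\flat\rangle-Q(1/\lambda_j)|\lesssim\delta$, where

$$Q(t)=Q^+_{\partial_ef}(t)+\frac{Q^+_{\partial_eg}(t)-Q^-_{\partial_eg}(t)}{t}.$$

By Step 2 and (9), $Q$ is a polynomial of degree less than $M$ with $Q(0)=\partial_e\Phi(s)$. Apply Lemma A.1. □

### A.6 Proof of Theorem 3.2

**Lemma A.9.** *There is an absolute integer $c\ge3$ with the following property. If (11) holds for every $\theta_k$, then Algorithm 1 is a $(\Lambda^c,\Lambda^c(\rho+\delta))$-oracle for $G_i^{k-1}$. It uses at most $\Lambda^c$ seeds, projections and calls to the next level in total.*

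*Proof.* The operation count and the bound $\|\widehat U\|\lesssim1$ follow from (2) and Lemma A.1. Take as the new ideal field

$$U^\circ=U^\flat-\mathbb E[U^\flat\mid\theta_k]+\nabla\Phi(\cdot\,;\theta_k).$$

Its mean given $\theta_{k-1}$ is $\nabla G_i^{k-1}$. By (12), $\|U^\flat\|_{\rm Lip}\lesssim1$. By Lemma A.5, $\|\nabla\Phi\|_{\rm Lip}\lesssim1$. Hence $\|U^\circ\|_{\rm Lip}\lesssim1$.

To compare $\widehat U$ with $U^\flat$, first replace the fields evaluated at $\omega_0$ by their ideal versions. Then replace the inner iterates by the repaired solutions. By (11) and Lemma A.7, for each $x$,

$$\mathbb E\sup_{y_1,\dots,y_{k-1}}\|\widehat U-U^\flat\|\lesssim\rho+\delta.$$

Finally, Lemma A.8 gives $\|U^\flat-U^\circ\|\lesssim\delta$ everywhere. □

The sample gradients are $(\Lambda_K,0)$-oracles. When $L=\Lambda$, the second condition in (11) follows from the first. Lemma A.9 therefore applies successively at every level, for all earlier players.

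The errors satisfy $\rho_{k-1}\le\Lambda_{k-1}(\rho_k+\delta)$. Since $\Lambda_{k-1}\ge\Lambda_k^3$, induction gives $\rho_k+\delta\le\Lambda_k^2\delta$. The cost is multiplied by at most $\Lambda_{k-1}$ when follower $k$ is eliminated, so it is at most $\Lambda_0^2$ by the same induction. □

### A.7 Proof of Theorem 3.3

Write $\Lambda=\Lambda_0$ and $\rho=\Lambda^22^{-\Gamma}$. For fixed $K$, any bound of the form $\rho\le(\epsilon/\Lambda)^{\mathcal O(1)}$ holds for some $\Gamma=\mathcal O(\Gamma_0+\log(1/\epsilon))$. Then $\Lambda$ and the size of a seed are polylogarithmic in $1/\epsilon$.

(a) Choose $\Gamma$ so that $8q^2\Lambda\rho\le\epsilon^2$. Let $V_\tau^\circ$ be formed from the ideal field, with the same points and seeds as $V_\tau$. At a fixed point, the computed and ideal fields differ by at most $\sqrt{2\Lambda\rho}$ in $L^2$. The difference $V_\tau-V_\tau^\circ$ is a sum of at most $2q$ averages of such errors, so $\mathbb E\|V_\tau-V_\tau^\circ\|^2\le\epsilon^2$.

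Put $d_\tau=(x_\tau-x_{\tau+1})/\alpha$. Within each block of $q$ steps, $V_\tau^\circ-\nabla F(x_\tau)$ is a martingale. Its initial second moment is at most $\epsilon^2$. Its increments have second moments at most $\Lambda^2\alpha^2\mathbb E\|d_{\tau-1}\|^2/q$. Summing gives

$$\sum_{\tau<N}\mathbb E\|V_\tau-\nabla F(x_\tau)\|^2\le4N\epsilon^2+\frac18\sum_{\tau<N}\mathbb E\|d_\tau\|^2.\tag{14}$$

The function $F$ is $\Lambda$-smooth, and projection gives $\langle V_\tau,d_\tau\rangle\ge\|d_\tau\|^2$. Hence

$$F(x_{\tau+1})\le F(x_\tau)-\frac{3\alpha}8\|d_\tau\|^2+\frac\alpha2\|V_\tau-\nabla F(x_\tau)\|^2.$$

Together with (14), this yields

$$\frac5{16}\sum_{\tau<N}\mathbb E\|d_\tau\|^2\le4\Lambda\big(F(x_0)-\inf F\big)+2N\epsilon^2.$$

The quantity $\|x-\Pi_X(x-\alpha v)\|/\alpha$ is nonincreasing in $\alpha>0$ (Calamai & Moré, 1987). The stationarity measure at $x_\tau$ is therefore at most $\|d_\tau\|+\|V_\tau-\nabla F(x_\tau)\|$. Its mean square is $\mathcal O(\epsilon^2)$ once $N\ge\Lambda(F(x_0)-\inf F)\epsilon^{-2}$. The number of oracle calls is $\mathcal O(q^2+qN)=\widetilde{\mathcal O}(\epsilon^{-3})$. Rescaling $\epsilon$ by an absolute constant proves (a).

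(b) Let $R_X$ be the diameter of $X$. The oracle has norm at most $\Lambda$ and bias at most $\rho$. A projected SGD step of size $\alpha$ thus satisfies

$$2\alpha\,\mathbb E[F(x_\tau)-F(x^\star)]\le\mathbb E\|x_\tau-x^\star\|^2-\mathbb E\|x_{\tau+1}-x^\star\|^2+\alpha^2\Lambda^2+2\alpha R_X\rho .$$

With $\alpha=R_X/(\Lambda\sqrt N)$, the average iterate satisfies

$$\mathbb EF(\hat x)-\min F\le R_X\big(\Lambda/\sqrt N+\rho\big).\tag{15}$$

Choose $\rho\le\epsilon/(2R_X)$ and $N=\widetilde{\mathcal O}(\epsilon^{-2})$. □

### A.8 Proof of Theorem 3.4

Let $p$ now be the given density. Let $\varphi_v$ be the density of $N(0,vI)$, and put $p_m=(\frac12\sum_l\partial_l^2)^mp\in L^1$. Apply Taylor's formula to the $L^1$-valued map $v\mapsto\varphi_v*p$. For every integer $q\ge2$, it gives

$$p=\sum_{m<q}\frac{(-1)^m}{m!}\varphi_1*p_m+\frac{(-1)^q}{(q-1)!}\int_0^1v^{q-1}\,\varphi_v*p_q\,dv .$$

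Thus $p$ is a finite signed mixture of Gaussians. The components with variance in $dv$, for $v<1$, have total mass $\mathcal O_q(v^{q-1}dv)$.

Lemmas A.5 and A.8 hold for a Gaussian with any mean. Indeed, a mean only adds a constant to $T$, and Lemmas A.2–A.4 require no bound on $T$. For fixed $f$ and $g$, both $\Phi(s)-\Phi(s')$ and $\mathbb EU^\flat(s)$ are expectations of bounded functions of $\zeta_k$, by (10). They can therefore be integrated over the mixture.

Since $\int_0^1v^{q-1}(1+1/v)\,dv<\infty$, Lemma A.5 holds for $p$, with a constant depending on $p$ in place of $1+\sigma^{-2}$. Uniqueness only needs a density. This proves the first claim.

Drop $1/\sigma$ from $\Gamma_0$, and take $\Gamma$ larger than the new constant. Apart from Lemma A.5, the proof of Lemma A.9 uses the law of $\zeta_k$ only through Lemma A.8. That lemma applies to all components with $v\ge\Gamma^{-2}$. Any other component has bias at most $\sup\|U^\flat\|+\|\nabla\Phi\|\lesssim1/v$, so these components contribute $\lesssim C_q\Gamma^{2-2q}$ in total.

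The final oracle error is therefore $\mathcal O_q(\Lambda_0^2\Gamma^{2-2q})$ for every $q$, and $c$ does not depend on $q$. The requirements of A.7 are met with $\Gamma=\epsilon^{-o(1)}$. □

### A.9 Proof of Theorem 4.1

Here $\phi=0$ and all players use the same oracle, so $z=y$ in Algorithm 1. We claim that $L=\Gamma$ and $\Lambda=\Gamma^{13}$ can be used at every level.

We induct downward with an additional hypothesis. At level $k$, both the computed and the ideal field equal $\nabla(\psi_0+\sum_{l\le k}\mathcal L_l)$ plus a term that depends on the decisions only through $y_k$ and lies in the $y_k$ block. At level $K$ this term is zero.

Assume the hypothesis at level $k$. Then the sampling error $E$ does not depend on $s$, and $T^\flat$ depends on $s$ only through $J\nabla_{y_k}\mathcal L_k(y_{k-1},\cdot)$. Each repaired solution $y_j^\flat$ is thus a $\Gamma^9\ell$-Lipschitz function of $y_{k-1}$. Moreover,

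$$U^\flat=\nabla\Big(\psi_0+\sum_{l<k}\mathcal L_l\Big)+\sum_j\pi_j\nabla_s\mathcal L_k(y_{k-1},y_j^\flat),$$

and $\widehat U$ has the same form. Hence

$$\|\widehat U\|\le4M\ell,\qquad\|U^\flat\|_{\rm Lip}\le4M\ell(1+\Gamma^9\ell)\le24\Gamma^{12}.$$

By (9), $\nabla\Phi=\mathbb E\nabla_sg(s,y^\star)$, which also has this form. Lemma A.4, with $m=0$ and $B_0=B_1=\mathrm{id}$, gives

$$\|\nabla\Phi\|_{\rm Lip}\le\ell+2C_0\ell^2/r\le\Gamma^7.$$

So $U^\circ$ has the required form and $\|U^\circ\|_{\rm Lip}\le\Gamma^{13}$. This proves the claim.

By the error and cost bounds in the proof of Lemma A.9, each level has branching at most $\Gamma^{13c}$ and multiplies the cost by at most this factor. Also $\rho_{k-1}\le\Gamma^{13c}(\rho_k+2^{-\Gamma})$. One evaluation of $\widehat\nabla F$ therefore costs $\Gamma^{\mathcal O(K)}$ and has error $\Gamma^{\mathcal O(K)}2^{-\Gamma}$.

This error is at most $\epsilon/(4R)$ for some $\Gamma=\mathcal O(\Gamma_0^2+\log(1/\epsilon))$. Apply (15) with $N=\lceil16R^2\Gamma^{26}\epsilon^{-2}\rceil$. □
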